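# Audited Spectrum Access Protocol: Payoff-based Convergence to a Strong Equilibrium with Near-Optimal Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—Secondary users (SUs) of a decentralized cognitive radio network must share channels while seeing only their own throughput. The retrospective protocol of Iellamo, Chen and Coupechoux reaches a pure Nash equilibrium with a delay inversely proportional to its exploration rate, but its analysis does not bound the dependence on the number $N$ of SUs and the number $C$ of channels. We determine the best possible dependence. We assume that payoffs are observed exactly and decrease strictly with the load, and that the SUs share a channel numbering and a bound $K\ge N+C$. We give a payoff-based protocol for anonymous SUs with bounded memory and no common iteration counter. From any initial state, it settles on a strong equilibrium within $O(K/\epsilon+K\log^2K)$ expected iterations, and then plays it in all but a fraction $\epsilon$ of the iterations. Conversely, any protocol that is out of equilibrium at most a fraction $\epsilon$ of the time needs $\Omega((N+C)/\epsilon)$ iterations in the worst case, even if it is centralized. For $K=O(N+C)$ and $\epsilon\le1/\log^2K$, the two bounds match up to an absolute constant.**

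## I. Introduction

In a cognitive radio network without a controller, each secondary user (SU) has to choose its channel from its own experience. Iellamo, Chen and Coupechoux [1] model this choice as a congestion game with player-specific payoffs and propose the retrospective spectrum access protocol (RSAP). Their main result, Theorem 3 of [1], states that RSAP concentrates on the pure Nash equilibria (PNE) as its exploration probability $\eta$ vanishes, and that the expected wait from any state is $O(1/\eta)$. The constant in this bound depends on the game and is not estimated.

In this paper, we develop the audited spectrum access protocol (ASAP). It assumes exactly observed, strictly decreasing payoffs, a common channel numbering and a known bound $K\ge N+C$. Its parameter $\epsilon$ is the fraction of time that may be spent away from equilibrium. The result of [1] is improved in three ways.

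1. The expected delay from any state is $O(K/\epsilon+K\log^2K)$, with an absolute constant (Theorem 1).
2. The play settles almost surely on one *strong* equilibrium, from which no coalition can profitably deviate.
3. For $K=O(N+C)$, the delay is optimal up to a constant factor when $\epsilon\le1/\log^2K$, and up to a factor $O(\log^2K)$ for every $\epsilon$ (Theorem 2). At the same accuracy $\epsilon\le 1/2$, RSAP needs at least $NC/(4\epsilon)$ iterations in some games (Proposition 5).

There is a price. ASAP stores more than RSAP does, it is an engineered protocol rather than a model of behavior, and its analysis is specific to these congestion games.

Section II reviews earlier work and Section III sets out the model. The protocol is described in Section IV. Section V proves convergence, and Section VI proves the lower bounds.

## II. Related Work

Milchtaich [2] proved that these games have a PNE by inserting the players one at a time, which may take quadratically many moves. Konishi, Le Breton and Weber [3] proved that they have a strong equilibrium. The games need not have a potential, and Ackermann and Röglin [4] conjectured that random best responses can take superpolynomial time.

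General payoff-based rules such as [5], [6] are analyzed in a small-noise limit, as RSAP is. Polynomial bounds under bandit feedback are known for approximate equilibria of congestion games with common costs [7], [8]. Boyarski, Leshem and Krishnamurthy [9] treat noisy player-specific payoffs that are inversely proportional to the load, and bound the regret as the horizon grows. Fearnley *et al.* [10] bound the number of centralized payoff queries needed on parallel links with common costs. We know of no earlier near-linear bound for payoff-based play with arbitrary player-specific payoffs.

Several of our ingredients are known. Signalling through collisions is used in multi-player bandits [11]. Our auction is a form of deferred acceptance [12], whose link with congestion games is developed in [13]. The trading step is top trading cycles [14], and the comparison of records is standard fingerprinting [15]. Local checking followed by correction is a classical route to self-stabilization [16]. Self-stabilization has also been studied for uncoupled dynamics [17] and for clocks in beeping networks [18].

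Our main contributions are two steps that give near-linear time. Each SU has $NC$ payoffs and sees one per iteration, so it cannot afford to learn them all; we show that a small set suffices and can be sampled in parallel. We also show that a suitable parallel auction ends after $O(N\log N)$ steps.

## III. System Model and Game Formulation

There are $N\ge2$ SUs and $C\ge2$ channels. Time is divided into synchronous iterations, and every SU must play a channel in every iteration. The *load* $n_i$ is the number of SUs on channel $i$.

**Definition 1** (Spectrum access game). *An SU $j$ that plays channel $i$ receives the payoff $u_j(i,n_i)$ and observes nothing else.*

We make two assumptions.

- **(A1)** Payoffs are observed exactly, and $u_j(i,1)>\dots>u_j(i,N)$ for all $j$ and $i$. Ties between different channels are allowed.
- **(A2)** All SUs run the same program and number the channels in the same way. They know $C$, a parameter $\epsilon\in(0,1]$ and an integer $K\ge N+C$.

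The SUs do not know $N$ or their payoff functions. They have no preassigned identifiers and no common iteration counter. The model of [1] is the case $u_j(i,n)=\mu_ip_j(n)$, and (A1) holds there when $\mu_i>0$ and $p_j$ is strictly decreasing.

**Definition 2** (Equilibria). *A profile is a PNE if no SU gains strictly by deviating alone. It is a strong equilibrium if no nonempty coalition has a joint deviation from which all its members gain strictly.*

A strong equilibrium is a PNE and is weakly Pareto efficient.

**Definition 3** (Accuracy). *A protocol is $\epsilon$-accurate if, in every game and from every initial state,*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr[\text{the profile of iteration }t\text{ is not a PNE}]\le\epsilon .$$

A *seat* is a pair $(i,\ell)$ with $1\le\ell\le N$. SU $j$ orders the seats by the payoff $u_j(i,\ell)$, breaking ties by channel number. We write $\succ_j$ for this strict order. Logarithms are in base 2.

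## IV. Audited Spectrum Access Protocol

The SUs store a profile together with a certificate that it is a strong equilibrium. They periodically *audit* the certificate and *repair* it if it is rejected. Parts A to C describe these procedures for SUs that execute them in step. Part D gives the rule that brings the SUs into step. Table I lists the notation.

**TABLE I. Notations**

| Object | Symbol |
|---|---|
| Stored record | $(n,\mathbf s,\mathbf r)$ |
| Shortlist of SU $j$ at level $L$ | $S_j(L)$ |
| Number of SUs that shortlist channel $i$ | $c_i(L)$ |
| Number of holders of channel $i$ in the auction | $m_i$ |
| Tolerance of SU $j$ | $\theta_j$ |
| Lengths of the audit and of the repair | $T_A$, $T_R$ |
| Period and quarter period | $M$, $D$ |

### A. Signalling

In a *round*, each SU either *names* a channel or abstains. A round takes two iterations. In the first, the SUs naming a channel $i\ne1$ play it, and all others play channel 1. In the second, the SUs naming channel 1 play it, and all others play channel 2. An SU $j$ that names $i$ thus learns $u_j(i,q)$, where $q$ is the number of SUs naming $i$.

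A group of SUs attached to a channel can compute the *OR* of one bit per member in two rounds. First all members name the channel, and then only those with bit 0 do. By (A1), a member with bit 0 sees its payoff rise exactly when some member has bit 1. Disjoint groups on distinct channels can do this in parallel.

A *public* OR is one whose group consists of all SUs. With $O(b)$ public ORs, the SUs can broadcast a $b$-bit string. Proceeding bit by bit, they can also find the minimum of a set of privately held $b$-bit numbers, or learn that the set is empty.

### B. Audit

Each SU stores an identifier in $\{1,\dots,K\}$ and a *record*, which is a string of fixed length $b=O(K\log K)$. A record encodes a number $n\le K-C$, a profile $\mathbf s$ indexed by the identifiers $1,\dots,n$, and ranks $r_1,\dots,r_C\in\{0,\dots,n\}$. An SU's *home* is the channel that its record assigns to its identifier, or channel 1 if this is undefined.

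**Definition 4** (Valid configuration). *The stored data are valid if the identifiers are $1,\dots,N$, all SUs hold the same record, $n=N$, and every SU $j$ satisfies the following, where $i=s_j$ and the loads are those of $\mathbf s$:*

- **(V1)** *$u_j(i,n_i)\ge u_j(k,n_k+1)$ for all $k\ne i$;*
- **(V2)** *$r_k<r_i$ whenever $n_k\ge1$ and $u_j(k,n_k)>u_j(i,n_i)$.*

The audit has four steps. An SU whose record is malformed complains in any case.

1. *Roll call.* For $a=1,\dots,K$, two public ORs are held. Each SU with identifier $a$ sends a 1 in exactly one of them, chosen by a fair coin. An SU complains if both ORs equal 1 for some $a$, or if the set of identifiers heard is not $\{1,\dots,n\}$.
2. *Fingerprint.* Fix a prime $Q\in[2b,4b]$. The SU with identifier 1 broadcasts a uniform $x\in\mathbb Z_Q$. Each SU evaluates at $x$ the polynomial whose coefficients are the bits of its record. Two public ORs per bit reveal whether all values agree, and the SUs complain if they do not.
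3. *Test.* The SUs sample the seats $(i,n_i)$ with $n_i\ge1$, and then the seats $(i,n_i+1)$ with $n_i<n$. They use Lemma 1 below, padded to $12K$ rounds. An SU complains if (V1) or (V2) fails for it.
4. *Verdict.* A public OR of the complaints decides whether the audit rejects.

The audit has a fixed length $T_A=O(K)$ and leaves identifiers and records unchanged.

### C. Repair

The repair discards the stored data and performs five steps. A *level* is a power of two $L\le N$.

**R1 (Identifiers).** Each SU draws a uniform label in $\{1,\dots,K^3\}$. The labels are published in increasing order by repeated minima. Each SU takes the position of its label as its identifier, and takes the number of labels as $N$.

**R2 (Coarse sampling).** Each SU learns its payoffs at $(i,L)$ for all channels $i$ and levels $L$, and at $(1,\ell)$ for all $\ell$. The *shortlist* $S_j(L)$ consists of the $\min\{C,\lfloor N/L\rfloor\}$ channels that $j$ likes best at load $L$. The counts $c_i(L)=|\{j:i\in S_j(L)\}|$ are published. Channel $i$ is *$L$-popular* if $c_i(L)\ge L$.

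**R3 (Fine sampling).** For each level $L$ and each $L$-popular $i\in S_j(L)$, SU $j$ learns its payoffs at the seats $(i,\ell)$ with $L<\ell<2L$. Lemma 3 gives the procedure.

**Definition 5** (Usable seat). *The seat $(i,\ell)$ is usable by $j$ if $i\in S_j(L)$ for every level $L\le\ell$, and $i$ is $L$-popular for every level $L<\ell$.*

After R3, each SU knows its payoff at every seat usable by it. If $(i,\ell)$ is usable, so is $(i,\ell')$ for every $\ell'<\ell$.

**R4 (Auction).** Every SU is either *free* or *holds* a channel, and initially all are free. Let $m_i$ be the number of holders of $i$, and call $(i,m_i+1)$ the *open seat* of $i$. The following step is repeated until nobody is free.

1. Every free SU applies to its best usable open seat. The holders of $i$ and the applicants to $i$ are the *candidates* of $i$.
2. Every candidate $j$ of $i$ computes its *tolerance* $\theta_j$. This is the largest $\ell$ such that $(i,\ell)$ is usable by $j$ and is preferred by $j$ to all its usable open seats on other channels.
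3. The candidates of $i$ are sorted by decreasing tolerance, and then by decreasing identifier. The candidate in position $a$ becomes a holder if its tolerance is at least $a$, and becomes free otherwise.

**R5 (Trading).** The auction profile, with loads $n_i$, is published, and all SUs sample the seats $(i,n_i)$ with $n_i\ge1$. Initially all SUs *remain*. A channel is *available* while it is the auction channel of some remaining SU.

The SUs maintain a public list. Whenever the list is empty, it is restarted with the least remaining identifier. The last SU on the list announces its best available channel $i$, judged at the seat $(i,n_i)$, and points to the least remaining SU whose auction channel is $i$. If that SU is not on the list, it is appended. Otherwise a cycle has closed. Each SU on the cycle then takes the channel it last announced, leaves the list and no longer remains.

When nobody remains, everyone stores $N$, the resulting profile, and the following ranks: $r_i$ is the number of cycles closed by the time $i$ becomes unavailable.

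The repair is padded or cut to the fixed length $T_R=O(K\log^2K)$ given by Proposition 2. In both the audit and the repair, an SU whose instruction is undefined plays channel 1.

### D. Timetable

Let $D=\lceil a_0K(1/\epsilon+\log^2K)\rceil$ and $M=4D$, where $a_0$ is a sufficiently large absolute constant. In particular,
$$C+1+T_A+T_R<D,\qquad C+3+T_A\le\epsilon M. \tag{1}$$

To *hop* is to play channel 1 with probability $1/2$, and a uniformly random channel otherwise. To *compare* is to check whether the current payoff differs from the stored payoff of the previous iteration.

**Algorithm 1** ASAP, executed at each SU

> **Normal mode.** The phase runs cyclically through $1,\dots,M$, one phase per iteration.
> - Phases $1,\dots,C+1$: hop.
> - Next $T_A$ phases: audit.
> - Next $T_R$ phases: repair if the audit rejected, and otherwise play home.
> - Remaining phases up to $M-2$: play home.
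> - Phases $M-1$ and $M$: play channel 1.
> - In phases $D+1,\dots,M-2$ and in phase $M$, also compare. On a change, *raise an alarm*, that is, enter Alarm mode.
>
> **Alarm mode.** Hop for $2M$ iterations, play channel 2 for one iteration, and enter Wait mode.
>
> **Wait mode.** Play channel 1. In the first iteration, set $q=0$. In each later iteration, compare; set $q=0$ on a change, and increase $q$ by one otherwise. When $q$ reaches $D$, go to phase 1 of Normal mode.

The initial state is arbitrary: modes, counters, identifiers, records and stored payoffs may take any values in their ranges.

## V. Convergence Analysis

Parts A and B analyze a repair that all SUs start together. Part C treats the whole protocol.

### A. Sampling

**Lemma 1** (Rotation). *Suppose that the identifiers are $1,\dots,N$ and that $N$ is public. Consider a public list of seats on distinct channels, whose loads are at least an integer $\lambda\ge1$ and sum to $\Lambda$. All SUs can learn their payoffs at these seats in at most $(4\Lambda+2N)/\lambda$ rounds.*

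*Proof:* Cut the list greedily into batches of total load at most $N$. Two consecutive batches have total load above $N$, so there are at most $2\Lambda/N+1$ batches.

Within a batch, give each seat $(i,\ell)$ an interval of length $\ell$ in $\mathbb Z_N$, with the intervals disjoint. In round $t=0,\dots,\lceil N/\lambda\rceil-1$, SU $j$ names the channel whose interval contains $j+t\lambda$, if there is one. Exactly $\ell$ SUs name $i$ in each round, and every SU meets every interval. A batch takes at most $2N/\lambda$ rounds. ■

**Lemma 2.** *Steps R1 and R2 take $O(K\log^2K)$ iterations and fail with probability at most $1/(2K)$.*

*Proof:* The only possible failure is a collision of labels, which has probability at most $\binom N2/K^3\le1/(2K)$. Otherwise R1 takes $O(N\log K)$ rounds.

By Lemma 1, level $L$ costs at most $4C+2N/L$ rounds, and the seat $(1,\ell)$ costs at most $4+2N/\ell$. These costs sum to $O(K\log K)$.

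To publish $c_i(L)$, the SUs with $i\in S_j(L)$ name channel 1, read their number from the payoff, and broadcast it. Silence means zero. There are $O(C\log N)$ counts, each costing $O(\log N)$ rounds. ■

**Lemma 3.** *If R1 succeeds, R3 can be carried out in $O(K\log^2K)$ iterations with failure probability at most $1/(2K)$.*

*Proof:* Fix a level $L\ge2$ and write $c_i=c_i(L)$. The size of the shortlists gives $\sum_ic_i\le N^2/L$.

If $L>N/4$, fewer than 16 channels are popular. All SUs then sample the required seats one at a time by Lemma 1. Each seat costs at most 12 rounds, so the total is $O(N)$.

Now let $L\le N/4$. Split the SUs by identifier into two halves, *samplers* and *helpers*. The procedure below is run twice, with the roles exchanged. Form $g=\lfloor N/(4L)\rfloor\ge N/(8L)$ disjoint *crews* of $2L$ helpers each. Fix a prime $P\in[N^2,2N^2]$. Give the popular channels disjoint public sets $X_i\subseteq\mathbb Z_P$ with $|X_i|=c_iL$.

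A *session* proceeds as follows.

1. SU 1 broadcasts independent uniform $\alpha,\beta\in\mathbb Z_P$. Crew $a\in\{1,\dots,g\}$ *points to* $i$ if $\alpha+a\beta\in X_i$. It is *active* if it points to a channel to which no other crew points.
2. For each crew that points to some $i\in S_j(L)$, sampler $j$ *volunteers* for that crew, independently, with probability $L/(4c_i)$. It *attends* if it volunteered for exactly one crew and that crew is active.
3. For $h=0,\dots,2L-1$, one round is held. The attendees of each active crew, and the first $h$ members of that crew, name its channel.

If $q$ samplers attend on channel $i$, they see the loads $q,\dots,q+2L-1$ in order. When $1\le q\le L$, each of them recognizes the known payoff $u_j(i,L)$ and records the next $L-1$ payoffs. When $q>L$, that payoff never appears and nothing is recorded. Thus no wrong value is ever recorded.

Fix a sampler $j$ and a popular $i\in S_j(L)$. Let $E_a$ be the event that crew $a$ points to $i$ and $j$ volunteers for it. Then
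$$\Pr[E_a]=\frac{c_iL}{P}\cdot\frac{L}{4c_i}=\frac{L^2}{4P}.$$
The values $\alpha+a\beta$ are uniform and pairwise independent. Conditionally on $E_a$, therefore:

- another crew points to $i$ with probability at most $gc_iL/P\le1/4$;
- $j$ volunteers for another crew with probability at most $g\,(N/L)\,L^2/(4P)\le1/16$;
- at least $L$ other samplers volunteer for crew $a$ with probability at most $1/4$, by Markov's inequality.

If none of these occurs, $j$ learns the required payoffs on $i$ through crew $a$. These successes are disjoint for different $a$. A session therefore succeeds for $(j,i)$ with probability at least
$$g\cdot\frac{L^2}{4P}\cdot\frac7{16}\ge\frac{L}{150N}.$$

Run $\lceil600(N/L)\ln K\rceil$ independent sessions. Each triple $(j,i,L)$ then fails with probability at most $K^{-4}$. There are at most $N\sum_{L\ge2}N/L\le N^2$ triples, so the total failure probability is at most $1/(2K)$. A session takes $O(L+\log N)$ rounds, and summing over the levels gives $O(N\log^2K)$. ■

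### B. Auction and Trading

**Proposition 1.** *If R1 to R3 succeed, the auction ends after at most $2N(\lfloor\log N\rfloor+1)$ steps in a PNE of the full game. It can be carried out in $O(N\log^2K)$ iterations.*

*Proof:* We maintain the invariant that every holder $j$ of a channel $i$ has $\theta_j\ge m_i$.

*Best replies are usable.* Assume the invariant and fix any SU $j$. Let $m_k^{-j}$ count the holders of $k$ other than $j$. Let $x=(i,\ell)$ be the best seat for $j$ among all the seats $(k,m_k^{-j}+1)$, usable or not.

Every seat that $j$ prefers to $x$ has the form $(k,\ell')$ with $\ell'\le m_k^{-j}$, so there are at most $N-1$ such seats. Let $L\le\ell$ be a level, and suppose that exactly $a$ channels $k$ satisfy $(k,L)\succeq_j(i,L)$. Then at least $aL$ seats are at least as good as $x$. Hence $aL\le N$, which gives $i\in S_j(L)$.

If $L<\ell$, then $L\le m_i$. By the invariant, $(i,m_i)$ is usable by all $m_i$ holders of $i$. They all shortlist $i$ at level $L$, so $i$ is $L$-popular. Therefore $x$ is usable by $j$.

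*The invariant persists.* By the preceding argument every free SU can apply, and an applicant to $i$ has tolerance at least $m_i+1$. All candidates of $i$ thus have tolerance at least $m_i$, and there are at least $m_i$ of them.

The retained candidates form a prefix of the sorted list, of length $m_i'\ge m_i$. They have tolerance at least $m_i'$, and the released candidates have tolerance at most $m_i'$. If $(k,m_k'+1)$ is usable, then $(k,m_k+1)$ is usable and at least as good. Hence the tolerance of an SU cannot decrease while it stays on its channel, and the invariant persists.

When nobody is free, the seat $x$ of each SU is usable. By the invariant it cannot lie on another channel. The profile is therefore a PNE.

*Number of steps.* Call $(i,\ell)$ *filled* if $\ell\le m_i$. Filled seats stay filled, and their number is $N$ minus the number of free SUs. Suppose that $j$ applies to $(i,\ell)$ and is released, in that step or later. At its release $\ell\le\theta_j\le m_i'$. So the seat, which was unfilled when $j$ applied, is filled before $j$ applies again.

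Consider a step that begins with $f$ free SUs, and suppose that $j$ applies $a$ times from this step on. By its last application, $a-1$ distinct further seats have been filled, and $j$ is free. Hence $a\le f$, and at most $Nf$ applications are made in all from this step on. A step that begins with more than $f/2$ free SUs uses more than $f/2$ applications. The number of free SUs therefore halves within $2N$ steps, which gives the stated bound.

*Implementation.* Keep the vector $(m_i)$ public, so that applications and tolerances are computed locally. Give candidate $j$ the key $\kappa_j=N\theta_j+j-1$. For a channel $i$, let $\Pi(\kappa)$ be the statement that at most $\lfloor\kappa/N\rfloor$ candidates of $i$ have key at least $\kappa$. It is monotone in $\kappa$ and holds at $\kappa=N(N+1)$. Candidate $j$ is retained exactly when $\Pi(\kappa_j)$ holds.

To test $\Pi(\kappa)$, put $h=\lfloor\kappa/N\rfloor$ and let the candidates with key at least $\kappa$ name $i$. Each of them has $\theta_j\ge h$, so it knows $u_j(i,h)$ if $h\ge1$. It reports failure if $h=0$ or if its payoff is below $u_j(i,h)$. An OR among the candidates of $i$ spreads the answer. Binary search thus settles all channels in parallel in $O(\log N)$ rounds.

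The new holders then name their channel and read $m_i'\le\theta_j$ from the payoff. The pairs $(i,m_i')$ with $m_i'>m_i$ are published by repeated minima. This costs $O(\log K)$ rounds per step and $O(\log K)$ rounds per changed pair. There are at most $N$ changes in the whole auction. ■

**Lemma 4.** *In a valid configuration, $\mathbf s$ is a strong equilibrium.*

*Proof:* Suppose that a coalition deviates and all its members gain strictly. If the load of a channel $k$ rises, some member $j$ enters $k$ and earns at most $u_j(k,n_k+1)$, which contradicts (V1). So all loads are unchanged.

Among the channels that somebody leaves, choose $i$ of least rank. An SU that leaves $i$ gains by moving to some $k$, so $r_k<r_i$ by (V2). Since the load of $k$ is unchanged, somebody leaves $k$. This contradicts the choice of $i$. ■

**Proposition 2.** *With probability at least $1-1/K$, a repair started by all SUs together produces a valid configuration within $T_R=O(K\log^2K)$ iterations.*

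*Proof:* By Lemmas 2 and 3 and Proposition 1, only R5 is left to analyze. Each announcement appends an SU or closes a cycle, so there are at most $2N$ announcements. With Lemma 1, R5 takes $O(N\log K)$ rounds.

Trading along cycles preserves the loads. An SU's auction channel is available whenever that SU announces, so no SU's payoff decreases. Condition (V1) is therefore inherited from the auction; for an SU's former channel it follows from (A1).

Finally, suppose that $j$ ends on $i$, that $n_k\ge1$ and that $u_j(k,n_k)>u_j(i,n_i)$. At the last announcement of $j$, channel $k$ was unavailable and channel $i$ was available. Hence $r_k<r_i$, which is (V2). ■

### C. Main Results

**Proposition 3.** *An audit started by all SUs together always accepts a valid configuration. It rejects an invalid one with probability at least $1/2$.*

*Proof:* Suppose that the configuration is valid. By Lemma 1 with $\lambda=1$, each list in the test takes at most $6K$ rounds, so the test returns the true payoffs. Nobody complains.

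Now suppose that it is invalid. A malformed record causes a complaint. If two SUs share an identifier, their coins differ with probability $1/2$, and the roll call detects this. If the identifiers are distinct, either somebody complains in the roll call, or they are $1,\dots,N$ and every record has $n=N$.

In the latter case, two different records give different polynomials of degree less than $b$. These agree at $x$ with probability less than $b/Q\le1/2$. If all records are equal, the test returns the true payoffs, and an SU for which (V1) or (V2) fails complains. ■

We call the SUs *synchronized* once they have all executed phase 1 of Normal mode in the same iteration. They then stay in step forever. Indeed, by (1), every later comparison is made between two iterations with the same profile, so no alarm is raised.

**Proposition 4.** *From any state, the SUs are synchronized within $12M$ iterations with probability at least $1/8$.*

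*Proof:* Suppose that an SU $A$ hops while an SU $B$ compares on channel $i$. Condition on the past and on the choices of all SUs except $A$. The payoff of $B$ takes two distinct values, according to whether $A$ is on $i$, and at least one of them differs from the stored payoff. Hence
$$\Pr[B\text{ sees a change}]\ge\frac1{2C},\quad\text{and this probability is at least }\frac14\text{ if }i=1. \tag{2}$$

*Step 1: with probability at least $1/4$, within $8M$ iterations the SUs are synchronized or an alarm is raised.*

Follow the process as long as no alarm is raised. After $2M+1$ iterations nobody is in Alarm mode. If everybody is waiting, the profile is constant, so some SU is in Normal mode by iteration $3M$.

If all Normal SUs have the same phase, then within $2M$ further iterations they pass through phases $D,\dots,M-2$, in which they do not move. If any SU is still waiting then, some waiting SU enters Normal mode during this stretch, with a different phase from theirs. So by iteration $6M$, either the SUs are synchronized or two Normal SUs have different phases.

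In the second case, name the two SUs so that $A$ is $d$ phases ahead of $B$ modulo $M$, with $1\le d\le M/2$. Within $2M$ iterations $A$ executes its phases $1,\dots,C+1$, while $B$ executes the $C+1$ phases starting at $M+1-d$.

If $d\le C+1$, these include phase $M$, in which $B$ compares on channel 1. Otherwise, $B$ compares in the first $C$ of them. By (2), an alarm is raised with probability at least $\min\{1/4,\,1-e^{-1/2}\}=1/4$.

*Step 2: if an alarm is raised in iteration 0, then with probability at least $1/2$ the SUs are synchronized by iteration $4M$.*

Call an iteration *noisy* if some SU in Alarm mode hops in it. Consider the event that, within iterations $1,\dots,4M$, some SU compares in $D-1$ consecutive noisy iterations and sees no change. Whether an iteration is noisy, and whether an SU compares in it, are determined by the past. By (2), this event has probability at most
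$$4MN\,e^{-(D-1)/(2C)},$$
which is at most $1/2$ when $a_0$ is large. Assume that it does not occur.

Let $t_1$ be the largest $t\le4M$ such that iterations $1,\dots,t$ are all noisy. Then $t_1\ge2M$. No SU leaves Wait mode at the end of an iteration $t\in[D,t_1+1]$, since it would have seen no change in iterations $t-D+1,\dots,t$.

An SU that is Normal in iteration $D+1$ would complete $D-1$ consecutive comparisons by iteration $3M/2$, so it raises an alarm by then. Thus nobody is Normal in iterations $3M/2+1,\dots,t_1+2$, and no alarm is raised in them. It follows that $t_1\le7M/2$, and that iteration $t_1+1$ is not noisy.

In iteration $t_1+1$, every SU is either waiting on channel 1 or finishing its alarm on channel 2, and at least one is finishing. In iteration $t_1+2$, everybody is waiting on channel 1. The newcomers set $q=0$. The others see their payoff fall, and also set $q=0$. After $D$ more iterations all SUs enter phase 1 together, and $t_1+D+3\le4M$.

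The two steps together prove the proposition. ■

**Theorem 1** (Convergence of ASAP and convergence delay). *Assume (A1) and (A2), and let all SUs run ASAP from an arbitrary initial state. Almost surely there are an iteration $\tau$ and a strong equilibrium $\mathbf s$ such that, in each successive period of $M$ iterations from $\tau$ on, $\mathbf s$ is played in at least $(1-\epsilon)M$ iterations. Moreover,*
$$\mathbb E[\tau]\le100M=O\!\left(\frac K\epsilon+K\log^2K\right),$$
*with an absolute constant. In particular, ASAP is $\epsilon$-accurate.*

*Proof:* Applying Proposition 4 repeatedly, the expected time to synchronization is at most $96M$. Let $\tau$ be the first iteration in which the synchronized SUs begin a period with a valid configuration.

By Propositions 2 and 3, a synchronized period that begins with an invalid configuration ends with a valid one with probability at least $\frac12(1-1/K)\ge\frac14$. At most four such periods are needed in expectation, so $\mathbb E[\tau]\le100M$.

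From $\tau$ on, every audit accepts and the record never changes. Its profile is a strong equilibrium by Lemma 4. This profile is played in all but at most $C+3+T_A\le\epsilon M$ iterations of each period, by (1). ■

**Remark.** Each SU stores $O(K\log K)$ numbers, which are observed payoffs or integers polynomial in $K/\epsilon$. It uses payoffs only by comparing them with one another. Since the initial state is arbitrary, Theorem 1 applies afresh after payoffs change or SUs arrive or leave, provided that (A1) and (A2) still hold.

## VI. Performance Evaluation

We evaluate ASAP analytically, against all protocols and against RSAP. Here a protocol is any randomized rule that chooses the profile from its state, and updates its state from that profile and the resulting payoffs. Its state space does not depend on the payoff functions. It may be centralized, know $N$, and have a clock and unlimited memory.

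**Theorem 2** (Lower bounds). *Let $m=\max\{N,C-1\}$, so that $m\ge(N+C)/3$. The following hold for games satisfying (A1).*

*(a) For every $\epsilon$-accurate protocol, there are a game and an initial state from which the expected index of the first PNE iteration is at least $m/(8\epsilon)$.*

*(b) If both accuracy and the choice of game are restricted to payoffs $\mu_ip_j(n)$, the same holds with the bound $N/(8C\epsilon)$.*

*(c) For every protocol and every prescribed initial state, there is a game in which, with probability at least $1/2$, none of the first $\lfloor m/2\rfloor$ iterations is a PNE.*

*Proof:* (a) Let $G_0$ have $u_j(1,n)=1+1/n$ and $u_j(i,n)=1/n$ for $i\ge2$. Its only PNE puts everybody on channel 1. For $i\ge2$, obtain $G_{j,i}$ from $G_0$ by raising the single payoff $u_j(i,1)$ to 3.

Say that an iteration *tests* $(j,i)$ if $j$ is alone on $i$. The only PNE of $G_{j,i}$ tests $(j,i)$. From a given state, the runs in $G_0$ and $G_{j,i}$ can be coupled to coincide until $(j,i)$ is tested. The PNE of $G_0$ tests none of the $N(C-1)$ pairs. Any other profile tests at most $\min\{N,C-1\}$ of them, which is a fraction $1/m$.

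Put $T=\lfloor m/(4\epsilon)\rfloor$, and assume $T\ge1$, since the claim is trivial otherwise. By accuracy, a run in $G_0$ has a window of $T$ consecutive iterations in which the expected number of non-equilibrium iterations is at most $2\epsilon T\le m/2$. By averaging, some pair $(j,i)$ is tested in this window with probability at most $1/2$.

Start the protocol in $G_{j,i}$ from the random state at the beginning of the window. With probability at least $1/2$, none of its first $T$ iterations is a PNE. The expected index of the first PNE iteration is thus at least $(T+1)/2\ge m/(8\epsilon)$. Some fixed initial state attains at least this average.

(b) Take $\mu_1=1$, $\mu_i=1/4$ for $i\ge2$, and $p_j(n)=(1+1/n)/8$. Channel 1 is strictly dominant. Variant $j$ raises $p_j(1)$ to 1. In every PNE of that variant, $j$ is alone on a channel, and the variant is indistinguishable from the base game until $j$ is alone. At most $C$ of the $N$ SUs are alone in any iteration, and none is alone in the base equilibrium. The proof of (a) now applies with $N/C$ in place of $m$.

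(c) Apply the averaging in (a) to the first $\lfloor m/2\rfloor$ iterations, each of which tests at most a fraction $1/m$ of the pairs. ■

For $K=O(N+C)$ and $\epsilon\le1/\log^2K$, Theorems 1 and 2(a) show that the optimal worst-case delay is
$$\Theta\big((N+C)/\epsilon\big).$$
By (b), for a fixed number of channels this order is already optimal within the payoff family of [1]. By (c), the repair alone is optimal up to a factor $O(\log^2K)$.

In RSAP, each SU independently explores a uniformly random channel with probability $\eta$. Otherwise it plays a channel from its recent history.

**Proposition 5.** *Let $\epsilon\le1/2$, and suppose that RSAP with a fixed $\eta$ is $\epsilon$-accurate on the games satisfying (A1). Whatever its memory lengths and inertias, its expected delay is at least $NC/(4\epsilon)$ for some such game and some initial state.*

*Proof:* An iteration in $G_0$ is a PNE only if no SU explores a channel other than 1. This has probability $(1-\eta(1-1/C))^N\le e^{-N\eta/2}$. Accuracy requires $e^{-N\eta/2}\ge1-\epsilon\ge e^{-2\epsilon}$, so $\eta\le4\epsilon/N$.

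Now start $G_{j,i}$ with all histories on channel 1. SU $j$ can first reach channel $i$ only by exploring it, which has probability $\eta/C$ per iteration. The expected delay is at least $C/\eta\ge NC/(4\epsilon)$. ■

## VII. Conclusion

We have given a payoff-based protocol that settles on a strong equilibrium of the spectrum access game from any initial state. It requires exact, strictly decreasing payoffs, a common channel numbering and a bound $K$ on $N+C$. When $K=O(N+C)$ and $\epsilon\le1/\log^2K$, its expected delay has the optimal order $(N+C)/\epsilon$. We leave open whether the $\log^2K$ factor in the repair can be removed, whether the same delay is possible with a constant number of stored payoffs, and what the optimal delay is when payoffs are noisy.
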